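\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\Gam}{\operatorname{Gamma}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\T}{\mathcal{T}}

\newtheorem{model}{Model}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Exact NB-INGARCH Premiums with Strictly Stationary Latent Risk:\\ Constructions and Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heterogeneous negative-binomial INGARCH model of Ahn, Lim and W\"uthrich gives a premium that is affine in past claims under time-varying a priori rates. Its latent risk process is weakly stationary, with autocorrelation $\Delta^k$, but in general not strictly stationary. We ask whether the same premium can be the exact conditional mean in some Poisson state-space model whose latent process is strictly stationary with finite variance. We construct such a model for all sequences of a priori rates if $\Delta\le\sqrt5-2$, and for every $\Delta\in(0,1)$ if the rates are at most $a(1-\Delta)/50$, where $a$ is the shape parameter of the premium. Its latent process is an explicit Markov chain whose law does not depend on the rates. The latent variance is somewhat smaller than in the original model, and the negative-binomial likelihood is necessarily lost. Conversely, if $0.98\le\Delta<1$, there is a sequence of rates for which no such model exists. For fixed $a$ and $\Delta$ close to one, this sequence can be taken to be bounded by a constant multiple of $1-\Delta$. Hence the largest bound on the rates under which strict stationarity is always attainable has exact order $1-\Delta$.
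\end{abstract}

\section{Introduction}

\subsection{NB-INGARCH premiums}

An experience rating formula is most useful when it is affine in past claims and also equals the conditional mean. For a static risk parameter, conjugate priors provide both properties \citep{jewell}. For an evolving risk, affine conditional means are the defining feature of integer-valued GARCH (INGARCH) models \citep{ferland}.

\citet{ALW} propose a negative-binomial (NB) INGARCH model with time-varying a priori rates $\lambda_t$, building on \citet{HF} and \citet{AJLW}. They represent it as a state-space model (SSM) with Poisson observations, and they prove that the latent states are weakly stationary for every sequence of rates. Their Section 5.3 describes a trade-off. The Poisson-AR(1) benchmark has a strictly stationary latent process, while their model has a closed-form predictor and only weak stationarity.

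\subsection{Stationary latent states}

The earlier constructions known to us obtain strict stationarity by giving up either the exact affine premium or the time-varying rates. In the dynamic random-effects models of \citet{pinquet}, the latent process is specified first, and the affine premium is only a best linear predictor. The same is true of the Kalman filter in the latent Markov model of \citet{jorgensen}.

\citet{PCW} build a stationary Gamma chain through an auxiliary Poisson variable. If this variable is taken to be the claim count, the premium is exactly affine, but the latent autocorrelation then changes with the rate. For a constant rate, the NB-INGARCH model is asymptotically stationary \citep[Section 3.3]{AJLW}. In continuous time, a recent preprint shows that the stationary exponential Hawkes process is a Cox process \citep{cox}. This gives a stationary latent intensity with an affine filter, again for one constant rate.

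None of these results says whether a single stationary law of the risk can support the exact NB-INGARCH premium when the rates vary.

\subsection{From weak to strict stationarity}

We keep the premium of \citet{ALW} and the Poisson observation equation, and we leave the evolution of the latent state free. Strict stationarity turns out to be attainable in one regime and impossible in another.

On the positive side, we construct a stationary Markov chain that supports the premium for all rates when the persistence $\Delta$ is small. For every $\Delta$, a similar chain works when the rates are small relative to $1-\Delta$. The idea is to write the predictive law of the risk as a sum of Gamma components. Each component on its own would call for a different credibility weight. We correct the difference by attaching some of the jumps of the chain to the claims, in a way that leaves the law of the chain unchanged.

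On the negative side, we show that high persistence rules out every strictly stationary latent process with finite variance, for a suitable sequence of rates. No Markov, conjugacy or linearity assumption is made on the latent evolution. As $\Delta\uparrow1$, the bounds on the rates in the two results agree up to a constant factor.

Section~\ref{sec.2} formulates the problem and states the results. Section~\ref{sec.3} gives the construction, Section~\ref{sec.4} proves the impossibility results, and Section~\ref{sec.5} concludes. One analytic lemma is proved in the appendix.

\section{The NB-INGARCH premium and its state-space models}\label{sec.2}

\subsection{The NB-INGARCH model and exact models}

We write $Z_{1:t}=(Z_1,\ldots,Z_t)$, and $\Gam(\alpha,\beta)$ has shape $\alpha$ and rate $\beta$. Throughout,
\[
a>0,\qquad \Delta\in(0,1),\qquad \delta:=1-\Delta .
\]
Given deterministic a priori rates $(\lambda_t)_{t\ge1}\subseteq[0,\infty)$, set $M_1=1$, $b_1=a$ and
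\begin{equation}\label{eq.rec}
M_{t+1}=\delta+\Delta\,\frac{b_tM_t+Z_t}{b_t+\lambda_t},
\qquad
\frac1{b_{t+1}}=\frac{\Delta^2}{b_t+\lambda_t}+\frac{1-\Delta^2}{a}.
\end{equation}
The \emph{NB-INGARCH premium} for period $t$ is $\lambda_tM_t$. Our $a$, $b_t$ and $M_t$ are the $a_{1|0}$, $b_{t|t-1}$ and $M_{t|t-1}$ of \citet[Model 4]{ALW}. The recursion gives
\begin{equation}\label{eq.b}
a\le b_t\le\frac{a}{1-\Delta^2},\qquad b_{t+1}\le b_t+\lambda_t,
\end{equation}
and $\zeta_t:=1-a/b_t$ satisfies $\zeta_1=0$ and
\begin{equation}\label{eq.zeta}
\zeta_{t+1}=\Delta^2\left(1-\frac{a}{b_t+\lambda_t}\right)
=\Delta^2\left(\zeta_t+\frac{a\lambda_t}{b_t(b_t+\lambda_t)}\right).
\end{equation}

\begin{model}[Exact model]\label{mod.exact}
A process $(Z_t,\Theta_t)_{t\ge1}$ with $\Theta_t\ge0$ is an exact model for the rates $(\lambda_t)_{t\ge1}$ if the following hold for all $t\ge1$.
\begin{itemize}
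\item[i.] \textbf{Observation equation:}
\begin{equation}\label{eq.O}
Z_t\mid\Theta_{1:t},Z_{1:t-1}\sim\Pois(\lambda_t\Theta_t).
\end{equation}
\item[ii.] \textbf{Premium equation:}
\begin{equation}\label{eq.P}
\E[\Theta_t\mid Z_{1:t-1}]=M_t .
\end{equation}
\end{itemize}
It is an SSM if, in addition, the law of $\Theta_{t+1}$ given $(\Theta_{1:t},Z_{1:t})$ depends only on $(\Theta_t,Z_{1:t})$.
\end{model}

In every exact model $\E\Theta_t=1$, and the variables $Z_t-\lambda_t\Theta_t$ are centered and uncorrelated, with variances $\lambda_t$. The next model is the exact SSM provided by Proposition~2, Lemma~2 and Theorem~1 of \citet{ALW}.

\begin{model}[NB-INGARCH model with a linear lift]\label{mod.nb}
This is an exact SSM $(Z_t^\circ,\Theta_t^\circ)_{t\ge1}$ with $\Theta_t^\circ\mid Z^\circ_{1:t-1}\sim\Gam(b_tM_t,b_t)$ and
\begin{equation}\label{eq.cov}
\Cov(\Theta_s^\circ,\Theta_t^\circ)=\frac{\Delta^{|t-s|}}a,\qquad
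\Cov(Z_s^\circ,Z_t^\circ)=\lambda_s\lambda_t\frac{\Delta^{|t-s|}}a+\lambda_t\mathbf 1_{\{s=t\}} .
\end{equation}
\end{model}

\subsection{Limitations of the linear evolution property}

Model~\ref{mod.nb} also satisfies
\begin{equation}\label{eq.lin}
\E[\Theta_{t+1}\mid Z_{1:t}]=\Delta\,\E[\Theta_t\mid Z_{1:t}]+\delta .
\end{equation}
A strictly stationary version has to give up both this property and the NB likelihood. This follows from the classical characterization of the Gamma prior by a linear posterior mean \citep{johnson,DY}.

\begin{proposition}\label{prop.1}
Let $\lambda_1,\lambda_2>0$. If an exact model satisfies \eqref{eq.lin}, or if its counts have the same law as in Model~\ref{mod.nb}, then $\Theta_1$ and $\Theta_2$ have different laws.
\end{proposition}

\begin{proof}
Let $t\in\{1,2\}$, and let $p$ be the mass function of $Z_t$ given $Z_{1:t-1}$. Under \eqref{eq.lin},
\[
\frac{(z+1)p(z+1)}{\lambda_tp(z)}=\E[\Theta_t\mid Z_{1:t-1},Z_t=z]=\frac{b_tM_t+z}{b_t+\lambda_t}.
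\]
So under either assumption $p$ is the same as in Model~\ref{mod.nb}. Poisson mixtures are identifiable, hence $\Theta_t\mid Z_{1:t-1}\sim\Gam(b_tM_t,b_t)$. In particular, $\Prob(\Theta_1\le x)=O(x^a)$ as $x\downarrow0$. Given $Z_1=0$, the shape of $\Theta_2$ is $a(1-\Delta w)/(1-\Delta^2w)<a$, where $w=\lambda_1/(a+\lambda_1)$. Thus $x^{-a}\Prob(\Theta_2\le x)\to\infty$.
\end{proof}

\subsection{Strict stationarity of the latent states}

We call $\Lambda\in(0,\infty]$ \emph{admissible} if every sequence of rates with $\lambda_t\le\Lambda$ for all $t$ has an exact model in which $(\Theta_t)_{t\ge1}$ is strictly stationary with finite variance. The value $\Lambda=\infty$ means that the rates are unrestricted. The following two theorems are our main results. They are proved in Sections~\ref{sec.3} and~\ref{sec.4}, respectively.

\begin{theorem}\label{thm.1}
The bound $\Lambda$ is admissible in each of the following cases:
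\begin{itemize}
\item[i.] $\Delta\le\sqrt5-2$ and $\Lambda=\infty$;
\item[ii.] $\Delta\in(0,1)$ and $\Lambda=a(1-\Delta)/50$.
\end{itemize}
In each case the exact model can be chosen to be an SSM whose latent process is a stationary Markov chain with a law that does not depend on the rates. It satisfies
\begin{equation}\label{eq.lin2}
\E[\Theta_{t+1}\mid\Theta_{1:t},Z_{1:t-1}]=\Delta\Theta_t+\delta,
\qquad
\Cov(\Theta_t,\Theta_{t+k})=\Delta^k\Var(\Theta_1),
\end{equation}
and $0.73/a<\Var(\Theta_1)<1/a$.
\end{theorem}

The first identity in \eqref{eq.lin2} is the linear evolution of \citet{ALW} with the current count $Z_t$ removed from the conditioning.

\begin{theorem}\label{thm.2}
The following hold for every $a>0$.
\begin{itemize}
\item[i.] If $0.98\le\Delta<1$, then $\Lambda=\infty$ is not admissible.
\item[ii.] There is a finite constant $C(a)$ such that, if $1-\Delta\le1/C(a)$, then no $\Lambda\ge C(a)(1-\Delta)$ is admissible.
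\end{itemize}
\end{theorem}

\begin{corollary}\label{cor.1}
Let $\Lambda^*(a,\Delta)$ be the supremum of the admissible bounds. Then $\Lambda^*(a,\Delta)=\infty$ for $\Delta\le\sqrt5-2$, and
\[
\frac a{50}\,(1-\Delta)\le\Lambda^*(a,\Delta)\le C(a)\,(1-\Delta)
\qquad\text{for } 1-\Delta\le 1/C(a).
\]
\end{corollary}

The ratio $\lambda/(1-\Delta)$ is the expected number of claims during one correlation time of the risk. By Corollary~\ref{cor.1}, this is the quantity that limits strict stationarity at high persistence. The static Gamma model, which corresponds to $\Delta=1$, is exact for all rates, although $\Lambda^*(a,\Delta)\to0$ as $\Delta\uparrow1$.

\begin{remark}
Theorem~\ref{thm.2} asserts that some sequence of rates is bad. The sequence we use is infinite and contains periods with $\lambda_t=0$, which \citet{ALW} use for missing observations. Their yearly estimate $\Delta\approx0.925$ lies outside the ranges of item i of both theorems. The corresponding quarterly value, $0.925^{1/4}\approx0.981$, lies in the range of Theorem~\ref{thm.2}.
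\end{remark}

\section{Construction of a strictly stationary state-space model}\label{sec.3}

We use three constants, chosen according to the case of Theorem~\ref{thm.1}:
\begin{equation}\label{eq.const}
(r,c_1,c_2)=
\begin{cases}
\bigl(a/(1-\Delta^2),\ 2\Delta,\ 0\bigr) & \text{in case i},\\[2pt]
\bigl(1.02\,a,\ 2\Delta\delta,\ \Delta^2\bigr) & \text{in case ii}.
\end{cases}
\end{equation}
In both cases $c_2+c_1/2=\Delta$, $c_1+c_2<1$, and $a\le b_t\le r$ for all $t$. In case i the last claim is \eqref{eq.b}. In case ii, \eqref{eq.zeta} gives $\zeta_{t+1}\le\Delta^2(\zeta_t+\delta/50)$. Hence $\zeta_t\le\Delta^2/(50(1+\Delta))\le1/100$ and $b_t\le a/0.99\le r$.

\subsection{Review of generalized Gamma convolutions}

Let $\T$ be the class of functions
\[
\phi(s)=\int\log(1+s/B)\,\nu(dB),\qquad s\ge0,
\]
where $\nu$ is a measure on $[r,\infty)$ with $\phi'(0)=\int B^{-1}\nu(dB)<\infty$. Then $e^{-\phi}$ is the Laplace transform of a generalized Gamma convolution with Thorin measure $\nu$ \citep{thorin,bondesson}. This law has mean $\phi'(0)$ and variance at most $\phi'(0)/r$. The class $\T$ is closed under sums and integrals, as long as the derivative at zero stays finite.

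Such a law is the law of the total mass of a Gamma random measure $G$ on $[r,\infty)$; see \citet{JRY}. The measure $G$ is defined by
\[
\E\,e^{-\int\varphi\,dG}=\exp\left\{-\int\log\left(1+\frac{\varphi(B)}B\right)\nu(dB)\right\},\qquad\varphi\ge0 .
\]
Given $G$, let $N$ be a Poisson point process with intensity $\lambda G$. The conjugacy formula of \citet{lo} reads
\begin{equation}\label{eq.lo}
\E\left[e^{-\int\varphi\,dG}\,\middle|\,N\right]
=\exp\left\{-\int\log\left(1+\frac{\varphi(B)}{B+\lambda}\right)(\nu+N)(dB)\right\}.
\end{equation}
To check it, multiply either side by $\prod_{B\in N}u(B)$, where $0\le u\le1$, and take expectations. Both sides give $\exp\{-\int\log(1+(\varphi+\lambda(1-u))/B)\,d\nu\}$. Products over the points of $N$ always count multiplicities.

\subsection{The latent chain and the jumps attached to claims}

Define
\[
\Psi(s)=c_2s+c_1r\left(\sqrt{1+s/r}-1\right),\qquad \phi_0(s)=r\delta\log(1+s/r),
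\]
and let $K$ be the Markov kernel given by
\begin{equation}\label{eq.K}
\int e^{-sx}K(\theta,dx)=\exp\{-\theta\Psi(s)-\phi_0(s)\}.
\end{equation}
Thus the next state is the sum of $c_2\theta$, an inverse Gaussian variable with mean $c_1\theta/2$, and an independent $\Gam(r\delta,r)$ variable. Its mean is $\Delta\theta+\delta$, and its variance is $(c_1\theta/4+\delta)/r$.

The next lemma splits $\Psi$ into a part that is attached to claims and a remainder. Item iii is what keeps the predictive laws in the class $\T$. The proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem.split}
In either case of Theorem~\ref{thm.1}, fix $b\in[a,r]$ and a finite $\lambda\in[0,\Lambda]$. For $B\ge r$ put
\[
\tau_B=\frac{1-b/B}{b+\lambda}.
\]
There are functions $J_B$ and $\Psi_B$ with
\begin{equation}\label{eq.split}
\Psi=\Psi_B+\lambda(1-J_B)
\end{equation}
and the following properties:
\begin{itemize}
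\item[i.] $-\log J_B\in\T$, and its derivative at zero is $\Delta\tau_B$;
\item[ii.] $\Psi_B$ is the Laplace exponent of a subordinator;
\item[iii.] $\log\bigl(1+\Psi_B/(B+\lambda)\bigr)\in\T$.
\end{itemize}
The functions and their Thorin measures depend measurably on $B$.
\end{lemma}

\begin{lemma}\label{lem.inv}
The kernel $K$ has an invariant law with Laplace transform $e^{-\Phi_1}$, where $\Phi_1\in\T$ and $\Phi_1'(0)=1$. Its variance lies in $(0.73/a,1/a)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem.split} with $\lambda=0$ gives $\log(1+\Psi/B)\in\T$ for all $B\ge r$. Hence $\phi\in\T$ implies $\phi\circ\Psi\in\T$. Put $\phi_{k+1}=\phi_k\circ\Psi$, so that $\phi_k'(0)=\delta\Delta^k$. Then $\Phi_1=\sum_{k\ge0}\phi_k$ belongs to $\T$ and $\Phi_1'(0)=1$. It satisfies $\Phi_1=\phi_0+\Phi_1\circ\Psi$, which is invariance.

The variance $V$ is finite and solves $V=\Delta^2V+(c_1/4+\delta)/r$. Therefore
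\[
V=\frac{1-\Delta/2}{a}\quad\text{in case i},\qquad
V=\frac{2+\Delta}{2.04\,(1+\Delta)\,a}\quad\text{in case ii},
\]
and both values lie in the stated interval.
\end{proof}

\subsection{The state-space model}

\begin{proof}[Proof of Theorem~\ref{thm.1}]
We first build a model in which every claim carries an auxiliary mark $B\ge r$. The marked claims of period $t$ form a point process $N_t$, and we write $\mathcal G_t=\sigma(N_1,\ldots,N_t)$. We maintain the property
\begin{equation}\label{eq.ind}
\E\left[e^{-s\Theta_t}\mid\mathcal G_{t-1}\right]=e^{-\Phi_t(s)},\qquad \Phi_t\in\T,\qquad \Phi_t'(0)=M_t .
\end{equation}
It holds for $t=1$ if $\Theta_1$ has the law in Lemma~\ref{lem.inv}.

Assume \eqref{eq.ind} at time $t$, and let $\nu_t$ be the Thorin measure of $\Phi_t$. Apply Lemma~\ref{lem.split} with $b=b_t$ and $\lambda=\lambda_t$. Make the following three draws, each conditionally on everything drawn before.
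\begin{itemize}
\item[(a)] Draw $G_t$ from the conditional law of the Gamma random measure associated with $\nu_t$, given that its total mass equals $\Theta_t$.
\item[(b)] Draw a Poisson process $N_t$ with intensity $\lambda G_t$, and let $Z_t$ be its number of points.
\item[(c)] Draw $\Theta_{t+1}$ from the law with Laplace transform
\begin{equation}\label{eq.step}
\exp\left\{-\phi_0(s)-\int\Psi_B(s)\,G_t(dB)\right\}\prod_{B\in N_t}J_B(s).
\end{equation}
\end{itemize}
The law in (c) exists by items i and ii of Lemma~\ref{lem.split}. The observation equation \eqref{eq.O} holds because $G_t$ has total mass $\Theta_t$.

\medskip
We next identify the law of the latent process. Averaging \eqref{eq.step} over $N_t$ and using \eqref{eq.split} gives
\[
\exp\left\{-\phi_0(s)-\int\bigl[\Psi_B(s)+\lambda(1-J_B(s))\bigr]G_t(dB)\right\}
=\exp\{-\phi_0(s)-\Theta_t\Psi(s)\}.
\]
Hence
\begin{equation}\label{eq.markov}
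\Theta_{t+1}\mid\Theta_{1:t},Z_{1:t-1}\sim K(\Theta_t,\cdot).
\end{equation}

\medskip
We now verify \eqref{eq.ind} at time $t+1$. By \eqref{eq.ind} and (a), the conditional law of $G_t$ given $\mathcal G_{t-1}$ is that of the Gamma random measure associated with $\nu_t$. Averaging \eqref{eq.step} over $G_t$ by means of \eqref{eq.lo} gives
\[
\Phi_{t+1}=\phi_0+\int\log\left(1+\frac{\Psi_B}{B+\lambda}\right)(\nu_t+N_t)(dB)-\int\log J_B\;N_t(dB).
\]
By \eqref{eq.split} and the definition of $\tau_B$,
\[
\frac{\Psi_B'(0)}{B+\lambda}=\frac{\Delta(1-\lambda\tau_B)}{B+\lambda}=\frac{\Delta b}{(b+\lambda)B},
\qquad
\frac{\Psi_B'(0)}{B+\lambda}+\Delta\tau_B=\frac{\Delta}{b+\lambda}.
\]
The second identity says that every claim has the same effect on the predictive mean, whatever its mark. Consequently,
\[
\Phi_{t+1}'(0)=\delta+\frac{\Delta b}{b+\lambda}\int\frac{\nu_t(dB)}B+\frac{\Delta Z_t}{b+\lambda}=M_{t+1}<\infty,
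\]
and $\Phi_{t+1}\in\T$ by items i and iii of Lemma~\ref{lem.split}. This proves \eqref{eq.ind} for all $t$. Since $M_t$ is a function of $Z_{1:t-1}$, the tower property yields \eqref{eq.P}.

\medskip
It remains to pass to an SSM. Let $\Pi_t$ be the conditional law of $\Theta_{t+1}$ given $(Z_{1:t},\Theta_t)$. Start $\Theta_1^*$ in the invariant law, and alternately draw $Z_t^*\sim\Pois(\lambda_t\Theta_t^*)$ and $\Theta^*_{t+1}\sim\Pi_t(\cdot\mid Z^*_{1:t},\Theta_t^*)$. By induction, $(Z^*_{1:t},\Theta_t^*,\Theta_{t+1}^*)$ has the same law as $(Z_{1:t},\Theta_t,\Theta_{t+1})$. The starred process is therefore an exact SSM.

The law of $\Theta^*_{t+1}$ given $(\Theta^*_{1:t},Z^*_{1:t-1})$ depends only on $(\Theta_t^*,Z^*_{1:t-1})$, so by \eqref{eq.markov} it equals $K(\Theta_t^*,\cdot)$. Thus $(\Theta_t^*)_{t\ge1}$ is the stationary Markov chain with kernel $K$, and \eqref{eq.lin2} holds. The kernel does not involve the rates, and the variance bounds are those of Lemma~\ref{lem.inv}.
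\end{proof}

\section{Obstructions to strict stationarity}\label{sec.4}

\subsection{Reduction to a single latent law}

The definition of admissibility allows the latent law to depend on the rates. We first show that this freedom is of no use.

\begin{lemma}\label{lem.one}
Let $\Lambda$ be admissible. There is a strictly stationary law $Q$ with finite variance such that the following hold for every sequence of rates bounded by $\Lambda$.
\begin{itemize}
\item[i.] There is an exact model whose latent process has law $Q$.
\item[ii.] If $\Lambda=\infty$, there are also processes $(\Theta_t)_{t\ge0}\sim Q$ and $(Z_t)_{t\ge1}$ that satisfy \eqref{eq.O} and \eqref{eq.P} with $\Theta_0$ added to the conditioning, where \eqref{eq.rec} is started from $M_1=\delta+\Delta\Theta_0$ and $b_1=a/(1-\Delta^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(\tilde\lambda_t)_{t\ge1}$ be a concatenation of all finite strings of rationals in $[0,\Lambda]$. Take an exact model $(\tilde Z_t,\tilde\Theta_t)_{t\ge1}$ for these rates whose latent law $Q$ is strictly stationary with finite variance.

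For item i, given $(\lambda_t)_{t\ge1}$, choose times $t_n$ such that $\tilde\lambda_{t_n+t}\to\lambda_t$ for every $t\ge1$, and such that the $n$ rates up to time $t_n$ vanish. Then $\tilde b_{t_n+1}\to a$ and $\E|\tilde M_{t_n+1}-1|\le2\Delta^n$. Hence $\tilde M_{t_n+t}$ differs by $o(1)$ in $L^1$ from the value of $M_t$ computed from the shifted counts.

Each coordinate of the process shifted by $t_n$ is bounded in $L^2$. A subsequence therefore converges in law, and the latent process of the limit has law $Q$. Conditions \eqref{eq.O} and \eqref{eq.P} are equivalent to
\[
\E\left[\varphi(\Theta_{1:t},Z_{1:t-1})\left(\mathbf 1_{\{Z_t=z\}}-e^{-\lambda_t\Theta_t}\frac{(\lambda_t\Theta_t)^z}{z!}\right)\right]=0,
\qquad
\E\bigl[\chi(Z_{1:t-1})(\Theta_t-M_t)\bigr]=0,
\]
for all $z\in\mathbb N_0$ and all bounded Lipschitz $\varphi$ and $\chi$. These identities pass to the limit by uniform integrability.

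For item ii, choose $t_n$ with $\tilde\lambda_{t_n+t}\to\lambda_t$ for $t\ge1$ and $\tilde\lambda_{t_n}\to\infty$. Put $Y_n=\tilde Z_{t_n}/\tilde\lambda_{t_n}$, so that $\E(Y_n-\tilde\Theta_{t_n})^2=1/\tilde\lambda_{t_n}\to0$. By \eqref{eq.rec} and \eqref{eq.b}, $\tilde b_{t_n+1}\to a/(1-\Delta^2)$ and $\tilde M_{t_n+1}-\delta-\Delta Y_n\to0$ in $L^1$. Now repeat the argument, with $\tilde\Theta_{t_n}$ as an additional argument of $\varphi$ and $Y_n$ as an additional argument of $\chi$.
\end{proof}

\subsection{Unrestricted a priori rates}

We compare two sequences of rates, conditionally on a large initial state. Observing every period forces the conditional variance of the risk to be large relative to its conditional mean. Observing only once shows that a ratio of this size must keep growing.

\begin{proof}[Proof of item i of Theorem~\ref{thm.2}]
Suppose that $\Lambda=\infty$ is admissible, and use the processes in item ii of Lemma~\ref{lem.one}. A subscript $0$ denotes conditioning on $\Theta_0$. For $t\ge1$ put
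\[
\mu_t=\E_0\Theta_t=1+\Delta^t(\Theta_0-1),\qquad V_t=\Var_0(\Theta_t),\qquad u_t=\frac{aV_t}{\mu_t}.
\]
These functions of $\Theta_0$, as well as $\Cov_0(\Theta_t,\Theta_{t+1})$, are determined by $Q$. We use only countably many sequences of rates, so all relations between them derived below hold simultaneously almost surely. Note that $\Theta_0$ is unbounded. Indeed, if $\lambda_1>0$, then $Z_1$ is unbounded, hence so are $M_2$ and $\Theta_2$.

\medskip
First take $\lambda_j=0$ for $j<t$ and $\lambda_t=\lambda>0$. Then $b:=b_t=a/(1-\Delta^{2t})$. Given $\Theta_0$, the variable $\xi=Z_t-\lambda\Theta_t$ has variance $\lambda\mu_t$ and is uncorrelated with $\Theta_t$. By \eqref{eq.P},
\[
\lambda\Cov_0(\Theta_{t+1},\Theta_t)+\Cov_0(\Theta_{t+1},\xi)=\Cov_0(M_{t+1},Z_t)=\frac{\Delta(\lambda^2V_t+\lambda\mu_t)}{b+\lambda}.
\]
The second term on the left is at most $(\lambda\mu_tV_{t+1})^{1/2}$ in absolute value. Dividing by $\lambda$ and letting $\lambda\to\infty$ along the integers gives $\Cov_0(\Theta_{t+1},\Theta_t)=\Delta V_t$. Taking $\lambda=b$ then gives
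\[
\Cov_0(\Theta_{t+1}-\Delta\Theta_t,\xi)=\frac{\Delta(\mu_t-bV_t)}2,
\qquad
\Var_0(\Theta_{t+1}-\Delta\Theta_t)=V_{t+1}-\Delta^2V_t .
\]
By the Cauchy--Schwarz inequality, $V_{t+1}\ge\Delta^2(\mu_t+bV_t)^2/(4b\mu_t)$. Since $b\ge a$, this implies
\begin{equation}\label{eq.grow}
u_{t+1}\ge\gamma_t\,\frac{(1+u_t)^2}4,\qquad
\gamma_t:=(1-\Delta^{2t})\,\Delta^2\,\frac{\mu_t}{\mu_{t+1}} .
\end{equation}

\medskip
Next take $\lambda_j=a$ for all $j$. Put $\sigma=\sqrt{1-\Delta^2}$ and $\beta_j=\Delta/(b_j+a)$. The recursion for $1/b_j$ is a contraction with fixed point $\sigma/a$, so $a\beta_j\to\Delta\sigma/(1+\sigma)$. From \eqref{eq.rec},
\[
M_t-\mu_t=\sum_{j=1}^{t-1}\Delta^{t-1-j}\beta_j\,(Z_j-aM_j).
\]
Given $\Theta_0$, the variables $Z_j-aM_j$ are martingale differences with variances at least $a\mu_j$. Since $V_t\ge\Var_0(M_t)$, we obtain
\begin{equation}\label{eq.low}
u_t\ge\sum_{j=1}^{t-1}\Delta^{2(t-1-j)}(a\beta_j)^2\,\frac{\mu_j}{\mu_t}.
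\end{equation}
As $\Theta_0\to\infty$, the right side tends to $L_t=\sum_{j=1}^{t-1}\Delta^{t-2-j}(a\beta_j)^2$. For $\Delta\ge0.98$ we have $\sigma<0.2$, and hence
\[
\lim_{t\to\infty}L_t=\frac{\Delta(1+\Delta)}{(1+\sigma)^2}\ge\frac{0.98\cdot1.98}{1.44}>1.34 .
\]

\medskip
Choose $T$ with $L_T>1.34$ and $(1-\Delta^{2T})\Delta>0.979$, and choose $n$ with $1.0001^n\ge10$. As $\Theta_0\to\infty$, we have $\gamma_t\to(1-\Delta^{2t})\Delta$. So there is $\theta_*\ge1$ such that, almost surely on $A=\{\Theta_0\ge\theta_*\}$,
\[
u_T\ge1.34\qquad\text{and}\qquad\gamma_t\ge0.979\quad\text{for }T\le t<T+n .
\]
For $u\ge1.34$ we have $0.979\,(1+u)^2/(4u)>1.0001$. Hence \eqref{eq.grow} gives $u_{T+n}\ge10$ on $A$.

On $A$ we also have $\mu_t\ge\mu_{t+1}\ge1$, so $\gamma_t>0.8$ for every $t\ge T$. Therefore $u_{t+1}\ge u_t^2/5\ge2u_t$ for all $t\ge T+n$, and $V_t\ge u_t/a\to\infty$ on $A$. But $\Prob(A)>0$ and $\E V_t\le\Var(\Theta_0)<\infty$, which contradicts Fatou's lemma.
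\end{proof}

\subsection{Bounded a priori rates}

With bounded rates we cannot condition on the latent state. We use instead that, for rates of order $\delta$, the premium almost determines the law of the counts. Block averages of the counts then reveal the non-stationarity of Model~\ref{mod.nb}.

\begin{proof}[Proof of item ii of Theorem~\ref{thm.2}]
If the claim fails, there is a sequence of pairs $(\delta,\Lambda)$ with $\Lambda$ admissible, $\delta\to0$ and $\Lambda/\delta\to\infty$. All limits below are taken along this sequence, and we may assume $\delta\le1/2$. Let $Q$ be the law from Lemma~\ref{lem.one} and $V$ its marginal variance. Both depend on $\delta$. For every fixed $\ell$, rates bounded by $\ell\delta$ are eventually allowed. Put $k=\lceil1/\delta\rceil$.

\medskip
\emph{Step 1: $\delta V\to0$.} Take a constant rate $\lambda\ge\delta$. In an exact model with latent law $Q$, we have $\Var(Z_t)=\lambda(1+\lambda V)$ and $\Cov(Z_t,Z_s)=\lambda\Cov(M_t,Z_s)$ for $s<t$. By induction on $t$, the covariance matrix of the counts is $(1+\lambda V)/(1+\lambda/a)$ times the one in \eqref{eq.cov}.

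Let $\bar Z=(k\lambda)^{-1}\sum_{t\le k}Z_t$ and $\bar\Theta=k^{-1}\sum_{t\le k}\Theta_t$. Since $\Delta^{k-1}\ge1/4$ and $k\lambda\ge1$,
\[
\frac1{4a}\le\frac{1+\lambda/a}{1+\lambda V}\,\Var(\bar Z)\le1+\frac1a,
\qquad \E(\bar Z-\bar\Theta)^2=\frac1{k\lambda}\le1 .
\]
The law of $\bar\Theta$ does not depend on $\lambda$. Comparing standard deviations for $\lambda=\delta$ and for $\lambda=\ell\delta\le a$, where $\ell\ge1$, gives
\[
\sqrt{\frac{\ell\,\delta V}{8a}}\le2+\sqrt{(1+\delta V)(1+1/a)} .
\]
This holds eventually for every fixed $\ell$, so $\delta V\to0$.

\medskip
\emph{Step 2: the counts are close to those of Model~\ref{mod.nb}.} For every set $S\subseteq\mathbb N_0$, the function $x\mapsto\Pois(x)(S)$ has second derivative in $[-2,2]$. By Taylor's formula, the law of $Z_t$ given $Z_{1:t-1}$ in an exact model is within total variation distance $\lambda_t^2\Var(\Theta_t\mid Z_{1:t-1})$ of $\Pois(\lambda_tM_t)$.

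Couple each of the two models, one period at a time, with the process that has these Poisson conditional laws. This gives
\begin{equation}\label{eq.tv}
d_{\rm TV}\bigl(Z_{1:T},Z^\circ_{1:T}\bigr)\le\left(V+\frac1a\right)\sum_{t\le T}\lambda_t^2 .
\end{equation}
By Step 1, the right side tends to zero if $T=O(1/\delta)$ and $\max_{t\le T}\lambda_t=O(\delta)$.

\medskip
\emph{Step 3: two different latent laws in Model~\ref{mod.nb}.} Consider two choices of the first $2k$ rates. In choice A they all vanish, so that $\Theta^\circ_{2k+1}\sim\Gam(a,a)$. In choice B the first $k$ rates equal $\delta/4$ and the next $k$ vanish.

Under choice B the expected number of claims is at most $1/2$, so there is no claim with probability at least $1/2$. Let $m_t$ be the value of $M_t$ on the claim-free history. Then $1-m_t\ge\zeta_t$, that is, $b_tm_t\le a$. This holds for $t=1$, and it propagates because
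\[
1-m_{t+1}=\Delta\left(1-\frac{b_tm_t}{b_t+\lambda_t}\right)\ge\Delta\left(1-\frac{a}{b_t+\lambda_t}\right)\ge\zeta_{t+1}.
\]
By \eqref{eq.b}, $b_t+\lambda_t\le a+1/2$ for $t\le k$. So \eqref{eq.zeta} gives $\zeta:=\zeta_{k+1}\ge a\Delta^{2k}/(2a+1)^2$. After the $k$ periods with zero rate,
\[
b_{2k+1}m_{2k+1}\le a\,\frac{1-\Delta^k\zeta}{1-\Delta^{2k}\zeta}\le a\left(1-\Delta^k(1-\Delta^k)\zeta\right).
\]
Since $\Delta^k\to1/e$, this is eventually at most some $\alpha\in(0,a)$ that depends only on $a$. Together with $b_{2k+1}\ge a$, this shows that under choice B
\[
\Prob(\Theta^\circ_{2k+1}\le x)\ge\tfrac12\,\Prob\bigl(\Gam(\alpha,a)\le x\bigr).
\]
Fix $x>0$ so small that the right side exceeds $\Prob(\Gam(a,a)\le2x)$ by some $c>0$. Let $\varphi$ equal one on $[0,x]$, vanish on $[2x,\infty)$, and be linear in between. Then, eventually,
\begin{equation}\label{eq.sep}
\E_{\rm B}\,\varphi(\Theta^\circ_{2k+1})-\E_{\rm A}\,\varphi(\Theta^\circ_{2k+1})\ge c,
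\end{equation}
where $x$ and $c$ depend only on $a$.

\medskip
\emph{Step 4: comparison of block averages.} Fix $\varepsilon>0$. Extend either choice by $n=\lceil\varepsilon/\delta\rceil$ periods with rate $\lambda=\delta/\varepsilon^2$. Let $\bar Z$ and $\bar\Theta$ now denote the averages of $Z_t/\lambda$ and $\Theta_t$ over these $n$ periods, and define $\bar Z^\circ$ and $\bar\Theta^\circ$ in the same way. We have
\[
\|\bar Z-\bar\Theta\|_2=\|\bar Z^\circ-\bar\Theta^\circ\|_2=(n\lambda)^{-1/2}\le\sqrt\varepsilon,
\qquad
\|\bar\Theta^\circ-\Theta^\circ_{2k+1}\|_2\le\sqrt{2\varepsilon/a},
\]
where the last bound follows from \eqref{eq.cov} and $1-\Delta^{n-1}\le\varepsilon$. With \eqref{eq.tv}, we obtain under either choice
\[
\bigl|\E\varphi(\bar\Theta)-\E\varphi(\Theta^\circ_{2k+1})\bigr|\le\frac{\sqrt\varepsilon}{x}\left(2+\sqrt{2/a}\right)+o(1).
\]
The value $\E\varphi(\bar\Theta)$ is determined by $Q$, so it is the same under both choices. For small $\varepsilon$ this contradicts \eqref{eq.sep}.
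\end{proof}

\section{Conclusion}\label{sec.5}

The NB-INGARCH premium is exact for a strictly stationary risk process if the persistence is low, or if few claims are expected during one correlation time. When the persistence is close to one and many claims can be expected during that time, some sequences of rates exclude every such process with finite variance.

Our construction keeps the premium and the latent autocorrelation of \citet{ALW}. It does not keep their latent variance $1/a$, and we do not know whether that is possible. We also have not determined whether unrestricted rates are admissible for $\sqrt5-2<\Delta<0.98$. The numerical constants have not been optimized, and the proof does not give a value for $C(a)$.

\appendix

\section{Proof of Lemma~\ref{lem.split}}\label{app}

Write $y(s)=\sqrt{1+s/r}$ and $\mathbb H=\{y\in\mathbb C:\re y\ge0\}$. We use the following form of the standard Pick function criterion for generalized Gamma convolutions; see \citet[Chapter 3]{bondesson}.

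\begin{lemma}\label{lem.pick}
Let $g$ be holomorphic in a neighborhood of $\mathbb H$, bounded on $\mathbb H$, and real on $[0,\infty)$. If $\re g(i\omega)\ge0$ for all $\omega\ge0$, then $\phi(s)=\int_1^{y(s)}g(u)\,du$ belongs to $\T$. Its Thorin measure is the image of $\pi^{-1}\re g(i\omega)\,d\omega$ on $[0,\infty)$ under $\omega\mapsto r(1+\omega^2)$.
\end{lemma}

\begin{proof}
For $y>0$, the Poisson formula for the half-plane gives
\[
g(y)=\frac2\pi\int_0^\infty\frac{y\,\re g(i\omega)}{y^2+\omega^2}\,d\omega .
\]
Therefore
\[
\phi'(s)=\frac{g(y(s))}{2ry(s)}=\frac1\pi\int_0^\infty\frac{\re g(i\omega)}{s+r(1+\omega^2)}\,d\omega,
\]
and the claim follows by integrating in $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.split}]
Write $\tau=\tau_B$, so that $0\le\tau\le1/(a+\lambda)$, and put $\epsilon=2\Delta r\tau$. Define $J_B(s)=h(y(s))$, where
\[
h(y)=\frac1{1-\epsilon+\epsilon y}\quad\text{in case i},\qquad
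h(y)=e^{-\epsilon(y-1)}\quad\text{in case ii},
\]
and define $\Psi_B$ by \eqref{eq.split}. We first show that
\begin{equation}\label{eq.rho}
\rho:=\frac{\lambda}{rc_1}\,\sup_{y\in\mathbb H}|h'(y)|<1 .
\end{equation}
This is clear if $\tau=0$, so let $\tau>0$. In case i, the condition $\Delta\le\sqrt5-2$ means $4\Delta\le1-\Delta^2$, so $2\epsilon\le a\tau\le1$. Then $(1-\epsilon)^2>1-a\tau\ge\lambda\tau$, and $\rho=\lambda\tau/(1-\epsilon)^2<1$. In case ii, $\epsilon\le2.04\,\Delta$ and
\begin{equation}\label{eq.rho2}
\rho=\frac{\lambda\tau e^{\epsilon}}{\delta}\le\frac{e^{2.04}}{50}<\frac16 .
\end{equation}

\medskip
For item i, apply Lemma~\ref{lem.pick} to $g=-h'/h$. This function equals $\epsilon/(1-\epsilon+\epsilon y)$ in case i and $\epsilon$ in case ii. The derivative of $-\log J_B$ at zero is $\epsilon/(2r)=\Delta\tau$.

For item ii, note that
\[
\Psi_B(s)=c_2s+\int_1^{y(s)}\bigl(rc_1+\lambda h'(u)\bigr)\,du .
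\]
By \eqref{eq.rho} and Lemma~\ref{lem.pick}, the integral belongs to $\T$. So $\Psi_B$ is the Laplace exponent of a subordinator with drift $c_2$.

\medskip
For item iii, put
\[
f(y)=d+c_1y+c_2y^2+\frac\lambda r\,h(y),\qquad d=\frac Br-c_1-c_2>0 .
\]
Then $1+\Psi_B(s)/(B+\lambda)=f(y(s))/f(1)$, so it suffices to apply Lemma~\ref{lem.pick} to $g=f'/f$.

By \eqref{eq.rho}, $\re f'>0$ on $\mathbb H$. Hence $\im f(u+i\omega)=\int_0^\omega\re f'(u+iv)\,dv\ne0$ for $u\ge0$ and $\omega\ne0$. Also $f>0$ on $[0,\infty)$. So $f$ has no zero in $\mathbb H$. As $h$ and $h'$ are bounded on $\mathbb H$, the function $f'/f$ tends to zero at infinity and is bounded on $\mathbb H$.

Write $f(i\omega)=X(\omega)+iY(\omega)$. Then $\re(f'/f)(i\omega)=(XY'-X'Y)/(X^2+Y^2)$, and it remains to show that $XY'-X'Y\ge0$ for $\omega\ge0$.

In case i, put $q(\omega)=(1-\epsilon)^2+\epsilon^2\omega^2$. Then
\[
X=d+\frac{\lambda(1-\epsilon)}{r\,q(\omega)},\qquad
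Y=\omega\left(c_1-\frac{\lambda\epsilon}{r\,q(\omega)}\right).
\]
Here $X$ is positive and non-increasing, while $Y$ is non-negative and non-decreasing by \eqref{eq.rho}. This gives the inequality.

In case ii, put $\eta=\lambda e^\epsilon/r$ and $x=\epsilon\omega$, so that $\eta\epsilon=\rho c_1$. Then $X=d-c_2\omega^2+\eta\cos x$ and $Y=c_1\omega-\eta\sin x$, and
\[
XY'-X'Y=dc_1(1-\rho\cos x)+c_1c_2\omega^2(1+\rho\cos x)-2c_2\eta\omega\sin x+\eta c_1(\cos x+x\sin x-\rho).
\]
We have $\eta\omega|\sin x|\le\rho c_1\omega^2$. We also have $\cos x+x\sin x\ge1-x^2/2$, because the left side has derivative $x\cos x\ge-x$. Hence
\[
XY'-X'Y\ge c_1\omega^2\left(c_2(1-3\rho)-\frac{\eta\epsilon^2}2\right).
\]
Finally, $\eta\epsilon^2/2=\rho c_1\epsilon/2\le2.04\,\rho\Delta^2\delta\le3\rho c_2$. The right side is therefore at least $c_1c_2\omega^2(1-6\rho)$, which is non-negative by \eqref{eq.rho2}.

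All the functions $g$ above are continuous in $B$, so measurability follows from the formula for the Thorin measure in Lemma~\ref{lem.pick}.
\end{proof}

\end{document}
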